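# RIVAL: Minimax Non-Stationary Reinforcement Learning without Reachability or Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) in Markov decision processes (MDPs) whose rewards and transitions change at unknown times. Gerogiannis, Huang and Veeravalli recently matched the minimax dynamic regret of this problem, provided that random play reaches the monitored states and the change-points are far apart. We remove both conditions. Our wrapper, RIVAL, uses only the expected regret bound of a stationary learner and allows an oblivious adversary to choose the initial states. In tabular MDPs with $N_T$ changes and total variation $\Delta_T$, both unknown, its regret is
$$\tilde O\Big(\min\Big\{\sqrt{SAH^3(N_T+1)T},\ (SAH^4\Delta_TT^2)^{1/3}+\sqrt{SAH^3T}\Big\}\Big).$$
Both rates are minimax optimal, and the second closes a gap of $H^{1/3}$ that was open even for known $\Delta_T$. In linear MDPs we obtain the optimal $\tilde O(d\sqrt{H^3(N_T+1)T})$, plus a cost per change that is polylogarithmic in $T$ and linear in the number of distinct initial states. We also show that such guarantees are impossible when the initial states are chosen adaptively.

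## 1 Introduction

An RL agent that is deployed for a long time should expect its environment to change. Two models describe this. In the *piecewise stationary* (PS) model the MDP changes $N_T$ times, and in the *drifting* model its total variation is $\Delta_T$. An algorithm is *prior-free* if it knows neither quantity.

Gerogiannis, Huang and Veeravalli [1] proved minimax lower bounds for PS tabular and linear MDPs. They matched them with DARLING, a prior-free wrapper that probes the MDP with random actions and restarts when a reward or transition statistic shifts. Their Theorems 5.5 and 6.3 need two conditions. Random actions must reach every monitored state with probability bounded away from zero, and the $k$-th segment must last on the order of $\sqrt{T/k}$ episodes. They ask whether these conditions can be avoided.

The other general prior-free method is MASTER [2], which tests the optimistic estimates of randomly scheduled learners. Wang [3] showed how to produce such estimates from any high-probability regret bound when there are no contexts. For drifting tabular MDPs, the bounds of Mao et al. [4] differ by $H^{1/3}$, and their upper bound needs $\Delta_T$.

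The design closest to ours is M. Zhang's algorithm for switching regret in adversarial multi-armed bandits [5]. It freezes a main learner on a random half of the rounds, tests dyadic subroutines against it, and restarts when they gain enough. That algorithm is built from importance-weighted updates over the arms. Ours treats the learner as a black box.

**Table 1.** Leading terms of the dynamic regret, without logarithms. Here $L=N_T+1$, and bold rows are from this work.

| Setting | Algorithm | Regret | Requires |
|---|---|---|---|
| Tabular, PS | MASTER [2] | $\sqrt{SAH^5LT}$ | fixed initial state |
| | DARLING [1] | $\sqrt{SAH^3LT}$ | reachability, separation |
| | **RIVAL** | $\sqrt{SAH^3LT}$ | none |
| | Lower bound [1] | $\sqrt{SAH^3LT}$ | |
| Tabular, drifting | RestartQ-UCB [4] | $(SAH^5\Delta_TT^2)^{1/3}$ | known $\Delta_T$ |
| | MASTER [2] | $(SAH^7\Delta_TT^2)^{1/3}$ | fixed initial state |
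| | **RIVAL** | $(SAH^4\Delta_TT^2)^{1/3}$ | none |
| | Lower bound [4] | $(SAH^4\Delta_TT^2)^{1/3}$ | |
| Linear, PS | MASTER [2] | $\sqrt{d^3H^4LT}$ | fixed initial state |
| | DARLING [1] | $d\sqrt{H^3LT}$ | reachability, separation |
| | **RIVAL** | $d\sqrt{H^4LT}$ | none |
| | **RIVAL with audits** | $d\sqrt{H^3LT}$ | finite set of initial states, or i.i.d. ones |
| | Lower bound [1] | $d\sqrt{H^3LT}$ | |

**Contributions.** We give a reduction from stationary to dynamic regret that needs no optimism and tolerates changing initial states (Theorem 5.4). With a tabular learner that withstands drift, it gives the minimax rate in both non-stationary models at once (Theorem 5.5). For linear MDPs, we show that an untrusted optimality certificate can be checked at the minimax rate with no burn-in. This yields the optimal leading term without reachability or separation (Theorem 6.1). Finally, we show that the adversary must be oblivious (Theorem 3.1).

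## 2 Problem Formulation

There are $T\ge16$ episodes of $H$ steps, a countable state space $\mathcal S$ and $A$ actions. In the tabular case $|\mathcal S|=S$. At step $h$ of episode $t$, action $a$ in state $s$ gives a reward in $[0,1]$ with mean $r_h^t(s,a)$ and, independently, a next state from $P_h^t(\cdot\mid s,a)$. The MDPs and the initial states $s_1^t$ are arbitrary but fixed in advance. The letter $c$ denotes absolute constants.

**Linear MDP.** Here $P_h^t(\cdot\mid s,a)=\phi(s,a)^\top\mu_{h,t}$ and $r_h^t(s,a)=\phi(s,a)^\top\theta_{h,t}$ for a known map $\phi$ into $\mathbb R^d$ [6]. As usual, $\|\phi\|\le1$, while $\theta_{h,t}$ and the vector of total variations of $\mu_{h,t}$ have norm at most $\sqrt d$.

**Dynamic Regret.** Let $V_1^{t,\pi}$ and $V_1^{t,\star}$ be the value of policy $\pi$ and the optimal value in episode $t$. If the agent plays $\pi_t$, its regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(V_1^{t,\star}(s_1^t)-V_1^{t,\pi_t}(s_1^t)\big).$$

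**Non-Stationarity Measures.** The $N_T$ changes of $(r^t,P^t)$ cut $[T]$ into stationary *segments*. For an interval $K$, let $\Delta_K=\sum_h\Delta_{K,h}$, where
$$\Delta_{K,h}=\sum_{t,t+1\in K}\Big(\max_{s,a}|r_h^{t+1}-r_h^t|+\max_{s,a}\|P_h^{t+1}-P_h^t\|_1\Big).$$
We write $\Delta_T=\Delta_{[T]}$. Changes of the initial state count toward neither measure.

**Normalization.** The agent replaces each reward by a Bernoulli variable with that mean and divides it by $H$. Returns and values then lie in $[0,1]$. The *gap* of a policy in episode $t$ is its suboptimality at $s_1^t$ in these units, so $\mathcal R(T)$ is $H$ times the expected total gap. Algorithms and proofs use these units.

### 2.1 Limits of Existing Prior-Free Approaches

DARLING must notice every change. Its delay term therefore grows as the monitored states become harder to reach and as the changes become smaller.

MASTER measures changes in the map from policies to expected returns, so each change of initial state counts as a change. It also turns a stationary bound $c_1\sqrt n+c_2$ into $(c_1+c_2/c_1)\sqrt{LT}$, which moves the burn-in $c_2$ into the leading term. One lemma in its analysis is disputed in [1], and we use none of its results. If that analysis is accepted, combining MASTER with [7] should give the tabular PS rate for a fixed initial distribution. We do not claim that special case as new.

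## 3 Performance Bounds of PS-RL

For nondegenerate dimensions and sufficiently long segments, the minimax regret is $\Omega(\sqrt{SAH^3N_TT})$ in tabular MDPs and $\Omega(d\sqrt{H^3N_TT})$ in linear MDPs [1, Theorems 3.1 and 3.2]. Both bounds hold with a single initial state. Under drift the minimax regret is $\Omega((SAH^4\Delta_TT^2)^{1/3})$ [4], after converting steps to episodes.

We add a bound that marks the limit of prior-free learning. It is in the spirit of Marinov and Zimmert's bound for adaptive losses [8], but here only the initial states are adaptive.

**Theorem 3.1.** *Let $S=A=2$, $H=1$ and $1\le R\le T/9$. Suppose an algorithm has regret at most $R$ in every stationary MDP with adaptively chosen initial states. Then it has regret at least $T/32$ in some PS MDP, fixed in advance, with $N_T\le8R$ and adaptively chosen initial states.*

*Proof Sketch.* The adversary hides the informative state as soon as the agent explores. A mean that is redrawn in each block then looks like stationary noise. Appendix B.1 has the details.

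Taking $R=\tilde O(\sqrt T)$ rules out regret $\tilde O(\sqrt{(N_T+1)T})$ against such an adversary.

## 4 Our Algorithm

RIVAL (Restarts Induced by Victorious Auxiliary Learners) wraps a learner $\mathcal L(n)$ that is told its horizon $n$. A learner maps a private random seed, its stored episodes and the current initial state to a proposed Markov policy. It learns by storing episodes.

**What to Detect.** A long-running copy of $\mathcal L$, the *champion*, plays most episodes. RIVAL restarts only when a fresh copy, a *challenger*, earns noticeably more. Changes that are small or hard to reach matter only through the regret they cause.

**Where to Detect.** There is no probe set. The challenger's own exploration leads it to the states that matter.

**When to Detect.** Challengers occupy random dyadic intervals, and shorter ones have priority. This is the schedule of [2]. As in [1], testing becomes more frequent as restarts accumulate.

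**How to Detect.** A fair coin decides which of the two learners plays, so both face the same initial states on average. The champion learns on only one side of the coin, as in [5]. Its whole run is therefore independent of the schedule.

**The RIVAL Algorithm.** Let $\ell=1+\lceil\log_2T\rceil$.

> **Algorithm 1 (RIVAL).** Input: $\mathcal L$, $T$ and a number $C$.
>
> For stages $r=0,\dots,\ell-1$, run $4\cdot2^r$ successive epochs with $W=2^{\ell-1-r}$. Halt after episode $T$.
>
> **Epoch($W$).** Start a champion $\mathcal L(W)$. Independently *mark* each dyadic interval $I\subseteq[W]$ with probability $p_I=\sqrt{|I|/W}/(16\ell)$. Give each marked $I$ a challenger $\mathcal L(|I|)$ and a score $X_I=0$. For $t=1,\dots,W$:
>
> 1. The *owner* $I$ of $t$ is the shortest marked interval containing $t$, if there is one. Draw a fair coin $\xi_t\in\{0,1\}$.
> 2. If $\xi_t=0$, the champion plays and stores the episode.
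> 3. If $\xi_t=1$ and the owner exists and is not retired, its challenger plays and stores the episode. In the remaining case the champion plays without storing.
> 4. If the owner exists and is not retired, add $(2\xi_t-1)Y_t$ to $X_I$, where $Y_t$ is the return. If $X_I<-5C\sqrt{|I|}$, *retire* $I$. If $X_I>2C\sqrt{|I|}$, raise an *alarm* and end the epoch.

## 5 Theoretical Analysis

### 5.1 On Reliable Detection

**Definition 5.1.** An interval $K\subseteq[T]$ is *$(C,m_0)$-learnable* if the following holds whenever $m_0\le n\le2T$. For every fixed $E\subseteq K$ with $|E|\le n$, running $\mathcal L(n)$ on the episodes in $E$ gives expected total gap at most $C\sqrt n$.

Fix a partition of $[T]$ into such intervals, called *pieces*. An alarm is *false* if its whole epoch lies in one piece. Let $g_t$ be the gap of the champion's proposal in episode $t$, whether or not it is played.

**Lemma 5.2.** *Let $C\ge6\sqrt{\log T}$ and $W\ge m_0$. Run Epoch($W$) on any fixed increasing sequence of episodes, renumbered $1,2,\dots$, and let $\tau$ be its last episode.*

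*(i) A false alarm has probability at most $1/16+T^{-2}$.*

*(ii) Let $\sigma\le\tau$ be any random time, and let $n_1,n_2,\dots$ be the sizes of the parts into which the pieces cut $[\sigma]$. The expected total gap up to $\sigma$ is at most*
$$cC\Big(\ell^2\sqrt W+\mathbb E\sum_i\sqrt{n_i}\Big)+\frac32\,\mathbb E\sum_{t\le\sigma}g_t\mathbf 1\{g_t>28C/\sqrt{m_0}\}.\tag{1}$$

*Proof Sketch.* Call $I$ heavy if the champion loses much more than $C\sqrt{|I|}$ on it. A heavy interval inside a piece causes an alarm with probability at least $p_I/2$. Hence the heavy intervals of each length contribute only $O(C\ell\sqrt W)$ before the alarm. Retirement bounds the cost of the challengers. The full proof is in Appendix B.2.

### 5.2 On Base Learner Selection

The last term of (1) vanishes when $m_0=1$, so we want a learner without burn-in. Zhang, Chen, Lee and Du [7] gave one for stationary MDPs with i.i.d. initial states. We need arbitrary initial states and robustness to drift.

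**Proposition 5.3.** *There is a polynomial-time tabular learner $\mathcal L(n)$, for $n\le2T$, whose expected total gap on any fixed $E\subseteq K$ with $|E|\le n$ is at most*
$$c\log(SAHT)\big(\sqrt{SAHn}+|E|\Delta_K\big).$$

The proof is in Appendix B.4. It combines the profile counting of [7], the quasi-optimistic bonus of Lee and Oh [9], and the decomposition around $V^\star$ of [10]. The additional step is a change of measure applied only to $V-V^\star$, which keeps the bound linear in $\Delta_K$.

### 5.3 RIVAL's Regret

**Theorem 5.4.** *Let $C\ge6\sqrt{\log T}$. If $[T]$ has a partition into $L$ intervals that are $(C,1)$-learnable, then RIVAL satisfies*
$$\mathcal R(T)\le cHC\log^2T\,\sqrt{LT}.$$

**Theorem 5.5.** *Run RIVAL with the learner of Proposition 5.3 and $C=c\sqrt{SAH}\log(SAHT)$, for a large enough $c$. For every sequence of tabular MDPs and initial states,*
$$\mathcal R(T)=O\Big(\log^3(SAHT)\min\Big\{\sqrt{SAH^3(N_T+1)T},\ (SAH^4\Delta_TT^2)^{1/3}+\sqrt{SAH^3T}\Big\}\Big).$$

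The proofs are in Appendices B.3 and B.5.

## 6 Extending to Linear MDPs

ELEANOR has regret $\tilde O(dH^2\sqrt n)$ with high probability in stationary linear MDPs, with no lower-order term [11]. Theorem 5.4 therefore gives $\tilde O(dH^2\sqrt{(N_T+1)T})$ for arbitrary initial states. For $H=1$, this is a prior-free bound of $\tilde O(d\sqrt{(N_T+1)T})$ for linear bandits with obliviously changing action sets.

The optimal dependence on $H$ needs more work. LSVI-UCB++ has regret $\tilde O(d\sqrt{H^3n}+d^7H^8)$ [12], so it is optimal only for $n\ge d^{12}H^{13}$. Shorter challengers cannot be trusted to win, and the last term of (1) remains.

We control that term by checking a good policy instead of learning one. At the start of an epoch, RIVAL prepares *certificates*. Each contains a policy and a claimed upper bound on the optimal value. The policy generates the data needed to check that bound. In any linear MDP, $n$ episodes either reject the certificate or confirm that its policy has gap $\tilde O(d\sqrt{H/n})$. An *audit* performs this check and then compares the policy with the champion.

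**Theorem 6.1.** *Consider a PS linear MDP whose initial states take at most $Z$ distinct values. Without knowing $N_T$ or $Z$, RIVAL with audits satisfies*
$$\mathcal R(T)\le\tilde O\big(d\sqrt{H^3(N_T+1)T}\big)+Z(N_T+1)\,\mathrm{poly}\big(d,H,\log(AT)\big),$$
*where $\tilde O$ hides only powers of $\log(dHT)$.*

If the initial states are i.i.d. within each segment, adding a dummy first step reduces the problem to $Z=1$. The algorithm is in Appendix A and the proof is in Appendix B.6.

## 7 Summary and Outlook

Reachability and separation are not needed for minimax prior-free RL. In tabular MDPs, one polynomial-time algorithm is optimal up to logarithms under both abrupt and gradual change.

Several limitations remain. Our tabular base learner is model-based, our constants are large, and we report no experiments. In linear MDPs, we do not know how to compute the certificates efficiently, and the additive polynomial has high degree. When an adversary uses so many initial states that this term dominates, our bound exceeds the lower bound by $\sqrt H$. By Theorem 5.4, an optimal linear-MDP learner without burn-in would close that gap.

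## Appendix A. RIVAL for Linear MDPs

Here and in Appendix B.6, let $\iota=10\log(dHT)$ and $\beta=2500\,\iota\sqrt d$. Let $m_0$ be the least power of two that is at least $d^{12}H^{13}$.

**Base learner.** With known rewards, LSVI-UCB++ has unnormalized regret $\tilde O(d\sqrt{H^3n}+d^7H^8)$ with probability $1-7\delta$, where $\tilde O$ includes logarithms of $1/\delta$ [12, Theorem 5.1].

To handle unknown rewards, simulate an MDP of horizon $2H$ with two extra absorbing states, *win* and *lose*. At step $h\le H$, with probability $1/(H-h+1)$, move to *win* if the observed binary reward is nonzero and to *lose* otherwise. With the remaining probability, follow the real transition. Pay $1$ at *win* during the last $H$ steps.

The absorption step is uniform on $[H]$, so every policy keeps its unnormalized value. The new transitions are linear because $r=\phi^\top\theta$ and $1=\phi^\top\mu(\mathcal S)$. Two extra coordinates encode the new states, and padding with zeros to dimension $O(d)$ restores the norm bounds.

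Hence every segment is $(C,m_0)$-learnable for some $C=\tilde O(d\sqrt H)$. Enlarge $C$ so that $C\ge5\beta\sqrt{dH}$, and set $\epsilon_n=C/\sqrt n$.

**Certificates.** Fix an initial state $s_1$ and a *size* $n\in\{1,2,4,\dots,4m_0\}$. A certificate is a tuple $(\Lambda_h,w_h,u_h)_{h\le H}$ with $I\preceq\Lambda_h\preceq(1+nH)I$ and $\|w_h\|,\|u_h\|\le2\sqrt d$. With $U_{H+1}=0$, it defines
$$\psi_h=\Lambda_h^{-1/2}\phi,\qquad b_h=\beta\|\psi_h\|,\qquad Q_h=\mathrm{clip}_{[0,1]}(\phi^\top w_h+b_h),\qquad U_h=\max_aQ_h,$$
$$v_h=\big[\phi^\top u_h-(\phi^\top w_h)^2\big]_++\frac4H+b_h,\qquad\pi_h(a\mid s)\propto\Big[Q_h(s,a)-U_h(s)+\frac1{nH}\Big]_+.$$
Weights that combine variance and uncertainty, as $v_h$ does, come from [12, 13]. The name comes from [14], where a certificate concerns the MDP in which it was learned. Ours must be checkable in a different MDP.

For an episode of $\pi$ from $s_1$ with rewards $R_h$, let $e_h=R_h+U_{h+1}(s_{h+1})-\phi^\top w_h$ and $z_h=\psi_he_h/v_h$. Define
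$$\Sigma_h=\Lambda_h^{-1}+n\,\mathbb E\frac{\psi_h\psi_h^\top}{v_h},\qquad\zeta_h=n\,\mathbb Ez_h,\qquad q_h=n\,\mathbb E\|z_h\|^2,\qquad y=U_1(s_1)-\mathbb E\sum_hR_h.$$
These statistics are *$k$-good* if, for all $h$,
$$\Sigma_h\succeq I/k,\qquad\|\zeta_h\|\le k\iota\sqrt d,\qquad q_h\le kd,\qquad y\le k\epsilon_n.$$
Their empirical versions, written with hats, replace $\mathbb E$ by the average over $n$ episodes.

**Lemma A.1.** *In any linear MDP, if the statistics of a certificate are $48$-good, then $\pi$ has gap at most $48\epsilon_n$.*

*Proof.* Write $r_h+P_hU_{h+1}=\phi^\top(w_h+\delta_h)$ with $\|\delta_h\|\le4\sqrt d$. Then $\zeta_h=(\Sigma_h-\Lambda_h^{-1})\Lambda_h^{1/2}\delta_h$, so
$$\|\Lambda_h^{1/2}\delta_h\|\le48\big(48\iota\sqrt d+4\sqrt d\big)\le\beta.$$
Thus $|\phi^\top\delta_h|\le b_h$ everywhere, and $Q_h\ge\min\{1,r_h+P_hU_{h+1}\}$. Backward induction gives $U_h\ge V_h^\star$, so the gap is at most $y$. ∎

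**Lemma A.2.** *For any certificate and stationary linear MDP, the following holds with probability at least $1-6He^{-\iota}$. For $1\le k\le12$, if either the true or the empirical statistics are $k$-good, then the others are $4k$-good.*

*Proof.* Since $v_h\ge\beta\|\psi_h\|$, $\|\psi_h\|\le1$ and $|e_h|\le4\sqrt d$, we have $\|\psi_h\|^2/v_h\le1/\beta$ and $\|z_h\|\le1/(625\iota)$.

We use the matrix Chernoff bound [15]. If independent positive semidefinite $d\times d$ matrices have norm at most $\gamma$ and their sum has mean $I$, then the sum lies between $I/2$ and $2I$ except with probability $2de^{-1/(8\gamma)}$. Whiten by $\Sigma_h+I/100$, split the deterministic part into small summands, and take $\gamma=100/\beta$. This shows that $\hat\Sigma_h+I/100$ and $\Sigma_h+I/100$ are within a factor $2$ of each other. The scalar case shows the same for $\hat q_h+1$ and $q_h+1$.

Bernstein's inequality in Hilbert space [16] gives
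$$\mathbb P\big(\|\hat\zeta_h-\zeta_h\|\ge x\big)\le2\exp\big(-x^2/(2q_h+2x\sup\|z_h\|)\big).$$
We take $x=\iota\sqrt{q_h+1}$. Hoeffding's inequality gives $|\hat y-y|\le\epsilon_n$. Each of these $3H+1$ statements fails with probability at most $e^{-\iota}$.

Suppose they all hold and one set of statistics is $k$-good. For the other set, the matrix is at least $(\frac1{2k}-\frac1{200})I\succeq\frac1{4k}I$, and the second moment is at most $2kd+1\le3kd$. The vector has norm at most $(k+2\sqrt k)\iota\sqrt d$, and the last statistic is at most $(k+1)\epsilon_n$. ∎

A certificate is *exact* for a linear MDP if, in that MDP and for all $h$,
$$w_h=\frac{\theta_h}H+\int U_{h+1}\,d\mu_h,\qquad u_h=\int U_{h+1}^2\,d\mu_h,\qquad\Lambda_h=I+n\,\mathbb E\frac{\phi\phi^\top}{v_h}.\tag{2}$$

**Lemma A.3.** *Every linear MDP has an exact certificate. An exact certificate satisfies $\Sigma_h=I$, $y\le\epsilon_n$ and $v_h\ge\mathrm{Var}_{P_h}(U_{h+1})+1/H$.*

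*Proof.* Given $(\Lambda_h)$, the first two equations of (2) determine $w_h$ and $u_h$ by backward recursion. The right side of the third is then a continuous function of $(\Lambda_h)$. It lies between $I$ and $(1+nH)I$ because $v_h\ge4/H$. Brouwer's theorem gives a fixed point, and the third equation says that $\Sigma_h=I$.

Since $0\le r_h\le1/H$, the quantity $\phi^\top u_h-(\phi^\top w_h)^2$ lies between $\mathrm{Var}(U_{h+1})-3/H$ and $\mathrm{Var}(U_{h+1})$. Hence
$$\mathrm{Var}(U_{h+1})+1/H\le v_h\le\mathrm{Var}(U_{h+1})+4/H+b_h.$$
Also $U_h\ge P_hU_{h+1}$ for every action, so
$$\mathbb E\sum_h\mathrm{Var}(U_{h+1})\le\mathbb E\sum_h\big(U_h^2-(P_hU_{h+1})^2\big)\le2\,\mathbb E\sum_h(U_h-P_hU_{h+1})\le2.$$

Let $\bar b=\mathbb E\sum_hb_h$ and $x=\beta^2dH/n$. Taking the trace of $\Sigma_h=I$ gives $\mathbb E[\|\psi_h\|^2/v_h]\le d/n$. By Cauchy–Schwarz, $\bar b^2\le x(6+\bar b)$, so $\bar b\le x+\sqrt{6x}$.

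Every action of $\pi$ satisfies $U_h\le r_h+P_hU_{h+1}+b_h+1/(nH)$, so $y\le\bar b+1/n$. If $x\le1$, this gives $y\le5\sqrt x\le\epsilon_n$. If $x>1$, then $y\le1\le\epsilon_n$. ∎

**Calibration.** Let $\mathcal V$ consist of the following functions from $\mathcal S$ to $[0,1]$:
$$U,\qquad U^2,\qquad\sum_a\pi(a\mid\cdot)\,\mathrm{clip}_{[0,1]}(\phi^\top p),\qquad\sum_a\pi(a\mid\cdot)\frac{(o^\top\psi)^2}v.$$
Here $(\Lambda,w,u)$ ranges over one layer of a certificate, $\|p\|\le2\sqrt d$ and $\|o\|\le1$.

There are $O(d^2)$ parameters. All denominators are at least $1/(nH)$, and $\Lambda\mapsto\Lambda^{-1/2}$ is Lipschitz on $\Lambda\succeq I$. So the functions are Lipschitz in the parameters, in supremum norm, with constant $\mathrm{poly}(d,H,A,\iota)$. Thus $\mathcal V$ has a $1/T$-net of log-cardinality $O(d^2\log(dHAT))$.

Given stored episodes $i$, let $\Gamma_h=I+\sum_i\phi_{ih}\phi_{ih}^\top$. Call a linear MDP $(\tilde r,\tilde P)$, with the same features and norm bounds, *consistent* if for all $h$ and $V\in\mathcal V$,
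$$\Big\|\sum_i\phi_{ih}\big(V(s^i_{h+1})-\tilde P_hV(s_h^i,a_h^i)\big)\Big\|_{\Gamma_h^{-1}}\le\rho,\qquad\Big\|\sum_i\phi_{ih}\big(R_h^i-\tilde r_h(s_h^i,a_h^i)\big)\Big\|_{\Gamma_h^{-1}}\le\rho.$$
For martingale noise bounded by $1$, the square of such a norm is at most $d\log(1+T)+2\log(1/\delta)$ at all times up to $T$, with probability $1-\delta$ [17]. Take $\rho=cd\sqrt{\log(dHAT)}$ with $c$ large. By a union bound over the net, a stationary true MDP stays consistent throughout, except with probability $e^{-\iota}$.

Calibration for $(s_1,n)$ has $J=\lceil(320m_0H(\rho+\sqrt d))^2d\iota\rceil$ rounds, and each round does the following.

1. Choose a consistent MDP, or any linear MDP if none is consistent. Take an exact certificate for it.
2. Play its policy $J$ times from $s_1$, and record the average of $\sum_h\|\phi(s_h,a_h)\|_{\Gamma_h^{-1}}$.
3. Store the first of these $J$ episodes.

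The output is the certificate with the smallest record.

**Lemma A.4.** *A calibration completed within one segment outputs a certificate whose true statistics are $3$-good, with probability at least $1-T^{-4}$.*

*Proof.* Completion implies $J\le T$. Let $\chi_j$ be the conditional mean of the record in round $j$. For each $h$, the elliptical potential lemma [17] bounds the sum of $\|\phi\|^2_{\Gamma_h^{-1}}$ over the successively stored episodes by $2d\log(1+J)$.

Cauchy–Schwarz and Azuma's inequality then give $\min_j\chi_j\le3H\sqrt{d\iota/J}$. By Hoeffding's inequality, each record is within $H\sqrt{\iota/J}$ of its mean. These statements and the consistency of the true MDP all hold except with probability $(T+2)e^{-\iota}\le T^{-4}$.

Consider the selected round, with model $(\tilde r,\tilde P)$, and let $\varrho_h=2(\rho+\sqrt d)\|\phi\|_{\Gamma_h^{-1}}$. This round has $\chi_j\le5H\sqrt{d\iota/J}$. By the choice of $J$, the true expectation $\varsigma=\mathbb E\sum_h\varrho_h$ is at most $1/(8n)$. Subtracting the consistency conditions of the two MDPs gives, everywhere,
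$$|r_h-\tilde r_h|\le\varrho_h,\qquad|(P_h-\tilde P_h)V|\le\varrho_h\quad(V\in\mathcal V).$$

The model's value functions for $\pi$ belong to $\mathcal V$. So do its value functions for the single reward $(o^\top\psi_h)^2/v_h$ at step $h$. Telescoping them along true trajectories and using Lemma A.3 gives
$$y\le\epsilon_n+2\varsigma\le3\epsilon_n,\qquad\|\Sigma_h-I\|\le n\varsigma\le1/8.$$

Next, $|\mathbb E[e_h\mid s_h,a_h]|\le2\varrho_h$ and $\|\psi_h\|/v_h\le1$, so $\|\zeta_h\|\le2n\varsigma\le1/4$. Finally,
$$\mathbb E[e_h^2\mid s_h,a_h]\le\frac2{H^2}+2P_h(U_{h+1}-\tilde P_hU_{h+1})^2\le\frac2{H^2}+2\mathrm{Var}_{\tilde P_h}(U_{h+1})+6\varrho_h\le2v_h+6\varrho_h.$$
Hence $q_h\le2\operatorname{tr}\Sigma_h+6n\varsigma\le3d$. ∎

> **Algorithm 2 (RIVAL with audits).** Use the stages of Algorithm 1. Within an epoch, treat an episode with initial state $s_1$ as follows.
>
> 1. The first $n_0=J^2\log_2(8m_0)$ such episodes calibrate one certificate of each size for $s_1$.
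> 2. After that, if an audit is open at $s_1$, the episode belongs to that audit.
> 3. Otherwise the episode is *free* and is passed to Epoch($W$). After it, open at most one audit at $s_1$, choosing size $n$ with probability $1/(500\sqrt{nW})$. Save the policy that the champion proposed in this episode.
>
> An audit of size $n$ uses the next $2n$ episodes that start at $s_1$. It plays the certificate's policy $n$ times and the saved policy $n$ times. It then raises an alarm if the empirical statistics are not $12$-good, or if the first average return exceeds the second by more than $3\epsilon_n$.
>
> The epoch ends at the first alarm of either kind or after $W$ free episodes. Its certificates and open audits are then discarded.

## Appendix B. Theoretical Proofs

### B.1 Proof of Theorem 3.1

The states are *live* and *idle*. The idle state pays $0$. In the live state, the two actions pay Bernoulli rewards with means $1/2$ and $\theta$. Form $L=\lceil8R\rceil\le T$ blocks of $\lfloor T/L\rfloor$ episodes. In each block, present the live state until action 2 has been played once. Present the idle state in all other episodes.

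Compare the stationary instance $\theta=1/4$ with a random instance that draws $\theta_k\sim\mathrm{Bernoulli}(1/4)$ independently for each block $k$. Each $\theta_k$ is observed at most once, so the histories have the same law. In the stationary instance, each live play of action 2 costs $1/4$. So in both instances it is played in at most $4R\le L/2$ blocks in expectation.

Whether it is played in block $k$ is independent of $\theta_k$. If it is not played and $\theta_k=1$, the block costs $\lfloor T/L\rfloor/2$. The expected regret is therefore at least $\frac L2\cdot\frac14\cdot\frac12\lfloor T/L\rfloor\ge T/32$. Some realization of $(\theta_k)$ attains this, and it has at most $L-1\le8R$ changes. ∎

### B.2 Proof of Lemma 5.2

For the analysis, let the epoch continue past alarms, with retirements still enforced. Let $B_I$ indicate that $I$ is marked. The champion stores exactly the episodes with $\xi_t=0$, so its run, including $(g_t)$, is independent of $(B_I)$.

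Let $K$ be the set of episodes in the first piece. The coin $\xi_t$ is independent of $g_t$, and given all coins the champion runs on a fixed set of episodes. Therefore
$$\mathbb E\sum_{t\in K}g_t=2\,\mathbb E\sum_{t\in K}(1-\xi_t)g_t\le2C\sqrt W.\tag{3}$$

**Step 1: scores track gaps.** Let $g_t'$ be the gap of the owner's proposal. Whenever a score is updated, $(2\xi_t-1)Y_t-g_t/2+\xi_tg_t'$ has conditional mean zero and absolute value at most $2$.

Let $G_I$ and $G_I'$ be the running sums of $g_t$ and $\xi_tg_t'$ over the episodes that update $X_I$. Let $\mathcal E$ be the event that, for all $I$ and at all times,
$$\big|X_I-G_I/2+G_I'\big|\le C\sqrt{|I|}.\tag{4}$$
The maximal form of Azuma's inequality gives $\mathbb P(\mathcal E^c)\le4We^{-C^2/8}\le T^{-2}$.

**Step 2: false alarms.** On $\mathcal E$, a false alarm from $I$ requires $B_I=1$ and $\sum_{t\in I\cap K}g_t>2C\sqrt{|I|}$. There are at most $\ell$ dyadic lengths. By independence, Markov's inequality and (3), such an $I$ exists with probability at most
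$$\sum_Ip_I\frac{\mathbb E\sum_{t\in I\cap K}g_t}{2C\sqrt{|I|}}\le\frac{\ell\cdot2C\sqrt W}{16\ell\cdot2C\sqrt W}=\frac1{16}.$$
This proves (i).

**Step 3: the cost of challengers.** Retirement ensures $X_I\ge-5C\sqrt{|I|}-1$. So (4) gives $G_I'\le G_I/2+7C\sqrt{|I|}$. Each episode has at most one owner. Thus on $\mathcal E$ the total gap up to $\sigma$ is at most
$$\frac32\sum_{t\le\sigma}g_t+7C\sum_IB_I\sqrt{|I|}.\tag{5}$$
The second term has expectation at most $C\sqrt W$, and $\mathcal E^c$ contributes at most $WT^{-2}\le1$.

**Step 4: few heavy intervals precede the alarm.** Let $\bar g_t=g_t\mathbf 1\{g_t\le28C/\sqrt{m_0}\}$ and $\bar g(I)=\sum_{t\in I}\bar g_t$. A dyadic interval $I$ is *heavy* if it lies in one piece and $\bar g(I)>28C\sqrt{|I|}$. This forces $|I|>m_0$. A heavy $I$ *succeeds* if all of the following hold:

- it is marked;
- the episodes it owns carry at least half of $\bar g(I)$;
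- the final value of $G_I'$ is at most $4C\sqrt{|I|}$.

On $\mathcal E$, inequality (4) shows that a successful $I$ is never retired. Its final score is at least $\bar g(I)/4-5C\sqrt{|I|}>2C\sqrt{|I|}$, so $\tau\le\max I$. Hence on $\mathcal E$ at most one successful interval of each length has $\min I\le\tau$.

Now condition on all coins, on the champion's whole run, and on everything that happens before $I$ begins, including the marks of intervals that begin earlier. This determines whether $I$ is heavy and whether $\min I\le\tau$. The marks of $I$ and of its subintervals are independent of this information.

Suppose $I$ is heavy. Each $t\in I$ lies in a marked proper subinterval with probability at most $\frac1{16\ell}\sum_{j\ge1}2^{-j/2}\le\frac18$. By Markov's inequality, given $B_I=1$, the second requirement fails with probability at most $1/4$.

Given these marks as well, the challenger is offered a fixed subset of one piece. Its seed and the environment's randomness on that subset are still fresh, because the champion stores none of those episodes. Retirement only shortens its run. By learnability and Markov's inequality, the third requirement fails with probability at most $1/4$.

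So a heavy $I$ succeeds with conditional probability at least $p_I/2$. For each length $m$, summing over intervals of that length gives
$$\mathbb E\sum_{|I|=m}\frac{p_I}2\,\mathbf 1\{I\text{ heavy},\ \min I\le\tau\}\le1+W\,\mathbb P(\mathcal E^c)\le2.$$
Substituting $p_I$ and summing over lengths,
$$\mathbb E\sum_{I\text{ heavy},\ \min I\le\tau}\sqrt{|I|}\le64\ell^2\sqrt W.\tag{6}$$

**Step 5: the cost of the champion.** Split the $i$-th part of $[\sigma]$ into maximal dyadic intervals. There are at most two of each length, so the square roots of their lengths sum to at most $7\sqrt{n_i}$. Halve heavy intervals repeatedly until none remains. Each final interval is not heavy, and it is either an initial interval or half of a heavy one. Thus
$$\sum_{t\le\sigma}\bar g_t\le28C\Big(7\sum_i\sqrt{n_i}+\sqrt2\sum_{I\text{ heavy},\ \min I\le\tau}\sqrt{|I|}\Big).$$
Together with (5) and (6), this proves (ii). ∎

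### B.3 Proof of Theorem 5.4

The next lemma applies to both algorithms.

**Lemma B.1.** *Let $[T]$ have $L$ pieces, and let $m_0$ be a power of two. Suppose that every epoch with $W\ge m_0$, conditionally on the past, has false-alarm probability at most $1/8$ and expected total gap at most*
$$a\sqrt W+\mathbb E\sum_i(a\sqrt{n_i}+a'),$$
*where the $n_i$ are the sizes of the parts into which the pieces cut the epoch. Then the expected total gap over $[T]$ is $O(a\sqrt{LT}+(a'+m_0)L)$.*

*Proof.* The claim is trivial if $2Lm_0\ge T$. Otherwise stage $\lceil\log_2L\rceil$ has $W\ge m_0$.

Consider a stage with $k=2^r\ge L$ and $W\ge m_0$, and suppose the next stage is reached. Since $kW\ge T$, fewer than $k$ of its $4k$ epochs ended without an alarm. Fewer than $k$ crossed a boundary between pieces. So at least $2k$ ended in false alarms, which has probability at most $\binom{4k}{2k}8^{-2k}\le4^{-k}$.

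It follows that the stages with $W<m_0$ cost at most $T4^{-T/m_0}\le m_0$ in expectation. Over the other stages, the expected number of epochs is $O(L)$ and the expected sum of $\sqrt W$ is $O(\sqrt{LT})$.

The number of parts is at most $L$ plus the number of epochs, and their sizes sum to at most $T$. By Cauchy–Schwarz and Jensen's inequality, the expected sum of all $\sqrt{n_i}$ is $O(\sqrt{LT})$. ∎

Theorem 5.4 follows by taking $m_0=1$ and $\sigma=\tau$ in Lemma 5.2, and then $a=cC\ell^2$ and $a'=0$ in Lemma B.1. ∎

### B.4 Proof of Proposition 5.3

**The learner.** In this subsection let
$$\iota=4\log(2SAHT),\qquad M=SAH(1+\lfloor\log_2n\rfloor),\qquad\lambda=\min\{1/2,\sqrt{M\iota/n}\}.$$
For a triple $x=(s,a,h)$, batch $j\ge0$ consists of its visits numbered $2^j,\dots,2^{j+1}-1$. At most $M$ batches can be used.

Before each episode, let $\hat r_x$ and $\hat P_x$ be the empirical means in the latest complete batch of $x$, and let $N_x$ be the size of that batch. Starting from $V_{H+1}=0$, compute
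$$Q(x)=\min\Big\{1,\ \hat r_x+\hat P_xV_{h+1}+\frac{2\iota}{\lambda N_x}\Big\},\qquad V_h(s)=\max_aQ(s,a,h),$$
with $Q(x)=1$ if $x$ is unvisited. The learner proposes the greedy policy.

If $\lambda=1/2$, the total gap is at most $n\le2\sqrt{M\iota n}$ and we are done. So assume $\lambda<1/2$.

Write $m=|E|$, $\Delta_h=\Delta_{K,h}$ and $\Delta=\Delta_K$. Let $(\bar r,\bar P)$ be the average of the MDPs in $E$, with optimal values $V^\star$ and $Q^\star$. Let $\mathrm{Var}_x$ denote variance under $\bar P_x$, and let $D=V-V^\star$.

**Step 1: near-optimism.** Let $f(v)=v-\lambda(2v-v^2)$. On $[0,1]$ it is increasing and $1$-Lipschitz, and $\max\{0,v-\lambda\}\le f(v)\le v$.

We use the inequality $\mathbb Ee^X\le e^{\mathbb EX^2}$ for centered $|X|\le1$. For $F\in\{V_{h+1}^\star,f(V_{h+1}^\star)\}$, each sample of $F$ has conditional mean within $\Delta_h$ of $\bar P_xF$. Its conditional variance is at most $\mathrm{Var}_x(V_{h+1}^\star)+\Delta_h$.

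Apply the resulting exponential supermartingales to the transitions and rewards in each batch. Except with probability $6Me^{-\iota}\le1/(nH)$, every complete batch and both choices of $F$ satisfy
$$|\hat r_x-\bar r_x|+|(\hat P_x-\bar P_x)F|\le\lambda\mathrm{Var}_x(V_{h+1}^\star)+\alpha_h+\frac{2\iota}{\lambda N_x},\qquad\alpha_h=\frac\lambda H+3\Delta_h.\tag{7}$$
Since $f$ is quadratic and $1$-Lipschitz,
$$\bar r_x+\bar P_xf(V_{h+1}^\star)-\lambda\mathrm{Var}_x(V_{h+1}^\star)=\bar r_x+f(\bar P_xV_{h+1}^\star)\ge f(Q^\star(x)).$$
Under (7), backward induction therefore gives $V_h\ge f(V_h^\star)-\sum_{h'\ge h}\alpha_{h'}$. Hence in every episode
$$\mathbb ED_1(s_1)\ge-2\lambda-3\Delta-1/n.\tag{8}$$

**Step 2: deviations along $D$.** For a complete batch of $x$ with size $N$ and empirical kernel $\hat P$, define
$$\Xi=\max_k\Big[\frac N8(\hat P-\bar P_x)D_{h+1}^k-\frac N{64}\mathrm{Var}_x(D_{h+1}^k)\Big]_+,$$
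where $k$ ranges over the episodes of the run. Let $\Xi_{\rm tot}$ be the sum over complete batches. It is a function of the history.

First suppose that the data come from the stationary MDP $(\bar r,\bar P)$, and draw all batches in advance. A *timetable* specifies the episode, if any, in which each batch is completed. There are at most $(n+1)^M$ timetables.

For a fixed timetable, every $D_{h+1}^k$ depends only on the samples at steps after $h$. Given those samples, the batches at step $h$ are independent, and each has $\mathbb Ee^\Xi\le n+1$. Integrate out steps $1,\dots,H$ in this order and sum over timetables. This gives $\mathbb Ee^{\Xi_{\rm tot}}\le(n+1)^{2M}$ in the stationary MDP.

Now return to the true sequence. If two distributions satisfy $p\le nq$, then
$$\mathrm{KL}(p\|q)\le\sum_{p>q}\Big(q\log\frac pq+(p-q)\log\frac pq\Big)\le(1+\log n)\,\mathrm{TV}(p,q).$$
This applies to each reward law and each transition law, compared with its average over $E$. By the chain rule, the divergence between the two laws of the history is at most $m\Delta(1+\log n)$. The Donsker–Varadhan inequality, $\mathbb E_pX\le\log\mathbb E_qe^X+\mathrm{KL}(p\|q)$, now gives
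$$\mathbb E\,\Xi_{\rm tot}\le2M\iota+m\Delta\iota.\tag{9}$$

**Step 3: total variances.** Fix an episode with visited triples $x_h$. Let $F_h:\mathcal S\to[-1,1]$ be determined before the episode, with $F_{H+1}=0$, and put $u_h=F_h(s_h)-\bar P_{x_h}F_{h+1}$. Telescoping gives
$$\Big|\mathbb E\sum_hu_h-\mathbb EF_1(s_1)\Big|\le\Delta.\tag{10}$$
Applying the same bound to $F^2$ yields
$$\mathbb E\sum_h\mathrm{Var}_{x_h}(F_{h+1})\le\Delta+2\,\mathbb E\sum_h|u_h|.\tag{11}$$
For $F=V^\star$ we have $u_h\ge0$, so the right side is at most $2+3\Delta$.

Let $e_h=[V_h(s_h)-\bar r_{x_h}-\bar P_{x_h}V_{h+1}]_+$. For $F=D$ we have $u_h\le e_h$, so $|u_h|\le2e_h-u_h$. Then (8), (10) and (11) give
$$\mathbb E\sum_h\mathrm{Var}_{x_h}(D_{h+1})\le4\,\mathbb E\sum_he_h+4\lambda+9\Delta+2/n.\tag{12}$$

**Step 4: conclusion.** First visits contribute at most $SAH$ to the sum of all $e_h$. The failure of (7) contributes at most $1$ in expectation. In all other cases, writing $V=V^\star+D$ gives
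$$e_h\le\lambda\mathrm{Var}_{x_h}(V_{h+1}^\star)+\alpha_h+\frac{4\iota}{\lambda N_{x_h}}+\frac18\mathrm{Var}_{x_h}(D_{h+1})+\frac{8\Xi}{N_{x_h}},$$
where $\Xi$ belongs to the batch in use. A batch of size $N$ is in use for at most $2N$ visits.

Let $\bar e$ be the expected sum of $e_h$ over all steps and episodes. By (9), (11) and (12),
$$\bar e\le\bar e/2+c\big(n\lambda+M\iota/\lambda+m\Delta\iota\big).$$
Hence $\bar e=O(\iota\sqrt{SAHn}+\iota m\Delta)$.

Finally, the optimal value of each episode is at most $V_1^\star(s_1)+\Delta$. By (8), and by (10) with $F=V$, the expected gap of the episode is at most $\mathbb E\sum_he_h+2\lambda+6\Delta+1/n$. Summing over episodes proves the proposition. ∎

### B.5 Proof of Theorem 5.5

We have $|E|\le\sqrt{n|K|}$. So by Proposition 5.3, every interval with $\Delta_K\sqrt{|K|}\le\sqrt{SAH}$ is $(C,1)$-learnable. The segments form one such partition, with $L=N_T+1$.

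For a second partition, choose maximal intervals with this property greedily from the left. Each interval $K$ except the last, extended by one episode to $K^+$, satisfies $\Delta_{K^+}\sqrt{2|K|}>\sqrt{SAH}$. Also $\sum\Delta_{K^+}\le\Delta_T$. By Hölder's inequality,
$$(L-1)(SAH/2)^{1/3}\le\sum\Delta_{K^+}^{2/3}|K|^{1/3}\le\Delta_T^{2/3}T^{1/3}.$$
The algorithm does not depend on the partition, so Theorem 5.4 applies to both. This gives the two bounds. ∎

### B.6 Proof of Theorem 6.1

We check the hypotheses of Lemma B.1 with the segments as pieces. Fix an epoch with $W\ge m_0$.

Calibrations and audits have fixed lengths. So once the random choices that open audits are given, the free episodes form a fixed sequence, and audit outcomes affect Epoch($W$) only by stopping it early. Lemma 5.2 and (3) therefore apply to the free episodes.

Call an audit *clean* if it is completed within the segment of the episode $t$ that opened it. By Lemma A.2, Hoeffding's inequality and a union bound, the following holds except with probability $T^{-3}$. Every clean audit satisfies the conclusion of Lemma A.2, and both of its average returns are within $\epsilon_n$ of their means. The exceptional event contributes at most $1$ to the expected gap. Outside it, each clean audit has two properties.

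- **(a)** If it raises no alarm, its true statistics are $48$-good. By Lemma A.1, the certificate's policy has gap at most $48\epsilon_n$, and so $g_t\le53\epsilon_n$.
- **(b)** If its true statistics are $3$-good and it raises an alarm, then $g_t>\epsilon_n$.

**Step 1: false alarms.** By Lemma A.4, all certificates completed in the epoch's first segment are $3$-good, except with probability $T^{-3}$. By (b), a false alarm from an audit then requires an opening in that segment with $1/\sqrt n<g_t/C$.

Summing over the dyadic sizes, such an opening at $t$ has conditional probability at most $4g_t/(500C\sqrt W)$. By (3), these probabilities total at most $8/500$ in expectation. The false-alarm probability is thus at most
$$1/16+T^{-2}+8/500+2T^{-3}\le1/8.$$

**Step 2: the cost of calibrations and audits.** Let $k$ be the number of segments that the epoch meets. Calibration costs at most $Zn_0$.

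At most one audit is open per initial state at any time. So at most $Zk$ audits are not clean, and at most one audit raises an alarm. Each of these costs at most $8m_0$.

By (a), every other audit costs at most $101n\epsilon_n=101C\sqrt n$. There are at most $W$ free episodes, so the expected total cost of these audits is at most
$$W\sum_n\frac{101C\sqrt n}{500\sqrt{nW}}=O(C\ell\sqrt W).$$

**Step 3: large gaps.** It remains to bound the last term of (1). Call a free episode $t$ *large* if $g_t>28C/\sqrt{m_0}=56\epsilon_{4m_0}$. For such $t$, let $n(t)$ be the least size with $53\epsilon_n<g_t$. By minimality, $g_t\le75C/\sqrt{n(t)}$. So an audit of size $n(t)$ opens at $t$ with conditional probability
$$p_t\ge\frac{g_t}{37500\,C\sqrt W}.$$
Let $O_t$ indicate this opening. Set $O_t=p_t=0$ for all other episodes.

For $t'\le T$, let $\mathcal T(t')$ be the set of episodes $t<t'$ whose initial state recurs at least $8m_0$ times strictly between $t$ and $t'$, within the segment of $t$. This set is deterministic. Since $(1-p)e^p\le1$, the running product of $(1-O_t)e^{p_t}$ over $\mathcal T(t')$ is a supermartingale. So, except with probability $Te^{-\iota}$, every $t'$ satisfies
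$$\sum_{t\in\mathcal T(t')}p_t\le\iota\qquad\text{or}\qquad O_t=1\text{ for some }t\in\mathcal T(t').$$

Take $t'$ to be the last episode of the epoch. The second alternative would give a clean audit that finishes before $t'$. By (a), that audit would raise an alarm, which is impossible. So the first alternative holds.

At most $(8m_0+1)Zk$ episodes of the epoch lie outside $\mathcal T(t')$. Therefore
$$\sum_{t\text{ large}}g_t\le37500\,C\iota\sqrt W+(8m_0+1)Zk,$$
apart from an event that contributes at most $1$ in expectation.

**Step 4: conclusion.** Steps 1–3 and Lemma 5.2 give the hypotheses of Lemma B.1 with
$$a=O\big(C(\ell^2+\iota)\big)=\tilde O(d\sqrt H),\qquad a'=O\big(Z(n_0+m_0)\big).$$
Both $n_0$ and $m_0$ are polynomial in $d$, $H$ and $\log(AT)$. Taking $L=N_T+1$ and multiplying by $H$ proves the theorem. ∎
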